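# Exact Oracle Efficiency for Individualized Outcomes in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Q$-function of a policy gives the long-run outcome that each individual would have under that policy. Fast rates for learning it from off-policy data usually require Bellman completeness or a consistently estimated density ratio, and the error bounds multiply the complexity of the model by the horizon. We show that neither is necessary. Our benchmark is an oracle that is told the true continuation value of every observed transition, and so faces an ordinary regression problem. (1) If the transition density is bounded, we reproduce the oracle's penalized least-squares estimate to first order over any convex class of polynomial entropy. We need no model for the dynamics, the density ratio or the behavioral policy. (2) For finite classes $\mathcal G$, the minimax squared error has order $(\log|\mathcal G|+CH^2)/n$ after a polynomial burn-in. Thus the horizon $H$ and the coverage constant $C$ enter additively. (3) For smooth $Q$-functions, oracle efficiency needs only uniformly non-atomic transitions, which allows static patient covariates. We obtain the exact minimax constant, which is Pinsker's regression constant, and show that atoms can increase it.

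## 1 Introduction

Individualized sequential decisions require the whole $Q$-function of a policy, and not only its average. Javurek et al. (2025) proposed the DR$Q$-learner for this task. It corrects a first-stage estimate using a conditional density ratio $w$, which describes where the process goes from each starting point. Their aim is *quasi-oracle efficiency*: the learner should perform as if the nuisances were known.

Their guarantee bounds the population bias by products of nuisance errors. It improves on the first stage only when $w$ is estimated well. But $w$ is a function of two states that determines the entire transition kernel, so it is usually harder to learn than $Q$. If the state contains a continuous baseline covariate, $w$ does not even exist. The underlying question therefore remains: **can individualized long-run outcomes be learned as accurately as if the future were known?**

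We answer this question affirmatively, with leading constant one. Our **contributions** are the following.

- ***Orthogonality without a consistent nuisance.*** We construct weights that do the job of $w$ without having to approximate it (Theorem 1). The resulting learner has an error bound in which horizon and coverage do not multiply the complexity of the class, and this bound is minimax optimal (Theorem 2).
- ***Exact oracle efficiency.*** The learner and the oracle return the same function up to a lower-order error, uniformly over all dynamics with bounded density (Theorem 3). For smooth $Q$-functions, we also obtain oracle efficiency when no density exists (Theorem 4).
- ***The exact minimax constant.*** We determine the sharp asymptotic minimax risk over smoothness ellipsoids and show that non-atomicity cannot be dropped (Theorem 5).

## 2 Related work

**Causal inference and orthogonal learning:** Oracle guarantees for meta-learners were developed by Nie & Wager (2021), Foster & Syrgkanis (2023) and Kennedy (2023). In Markov decision processes (MDPs), Kallus & Uehara (2022) treat the scalar policy value. Shi et al. (2021) introduced debiasing of $Q$ by a conditional density ratio, and Javurek et al. (2025) turned it into an orthogonal loss. We use their correction term. Their rate improvements for $Q$ require a consistent estimate of the ratio, and ours do not.

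**Off-policy $Q$-function evaluation:** Realizability and ordinary concentrability do not suffice for sample-efficient offline learning (Foster et al., 2022). Under a bounded transition density, the method of Xie & Jiang (2021) needs only realizability, but its rate is $n^{-1/4}$. Liu et al. (2025) obtain $n^{-1/2}$, divided by a singular value that may vanish. Van der Laan & Kallus (2026a,b) avoid completeness by modeling an occupancy ratio. Chen & Qi (2022) show that Stone's regression rates are minimax for smooth $Q$ and bounded transition densities, without identifying the constant. In the lower bounds of Duan et al. (2024), the horizon multiplies the statistical dimension. Their model does not limit how concentrated the transitions are, so there is no conflict with our results.

**Ideas that we borrow:** Lemma 1 applies the boosting regularity argument of Trevisan et al. (2009) to each row of the kernel. This yields an approximately value-equivalent model in the sense of Grimm et al. (2020). Our weights are balancing weights, as in Uehara et al. (2020) and Hirshberg & Wager (2021). Theorem 4 combines sup-norm-stable fitted iteration (Gordon, 1995) with the undersmoothing used for additive models by Horowitz et al. (2006).

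**Research gap:** We know of no earlier result that matches the regression oracle with constant one for off-policy $Q$-functions, or that gives their sharp minimax risk.

## 3 Problem formulation

**Data-generating process:** We observe $n$ i.i.d. transitions $(X_i,R_i,S_i')$, with $n$ even. Here $X=(S,A)$ has an unknown law $\mu$, and the action space $\mathcal A$ is finite. The evaluation policy $\pi_e$ and the discount $\gamma\in(0,1)$ are known. We set $H=1/(1-\gamma)$.

**Notation:** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. A subscript $I$ denotes the empirical version on an index set $I$, and a subscript $n$ denotes the version on the full sample. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Constants $K$ may depend on fixed model parameters.

**Key quantities:** For a function $g$, put
$$g'=\sum_a\pi_e(a\mid S')g(S',a),\qquad Pg(x)=\mathbb E[g'\mid X=x],\qquad Z(g)=R+\gamma g'-g(X).$$
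The target $Q$ is the bounded solution of $\mathbb E[Z(Q)\mid X]=0$. We write $Z=Z(Q)$. Under the usual identification assumptions, $Q$ is the individualized potential outcome of $\pi_e$ (Javurek et al., 2025, Lemma 2).

Until Section 5.2, we make two assumptions.

**Assumption 1 (Coverage).** $P(dy\mid x)=k_x(y)\,\mu(dy)$ with $k_x(y)\le C$, for a known $C\ge1$.

**Assumption 2 (Realizability).** $Q$ belongs to a known class $\mathcal G$. The rewards and all $g\in\mathcal G$ are bounded by $1$ in absolute value.

The bound $1$ is a choice of units. The kernel $w$ of $W=\sum_{t\ge1}\gamma^tP^t$ is the discounted conditional density ratio of the DR$Q$-learner, including its action ratio. Since $\gamma k\le w\le CH$, Assumption 1 says precisely that this nuisance is bounded. It also implies
$$\mathbb E[(h')^2\mid X]\le C\|h\|^2.\tag{1}$$

### 3.1 The oracle benchmark

The oracle receives the labels
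$$Y_i^\circ=R_i+\gamma Q_i'=Q(X_i)+Z_i$$
and regresses them on $X_i$. It faces the one-step noise $Z$ and the complexity of $Q$. It faces no distribution shift and no propagation of errors through time.

## 4 A roadmap to oracle efficiency

### 4.1 Why the density ratio is the bottleneck

Let $f$ be a first-stage estimate with error $h=f-Q$. The plug-in label $R+\gamma f'$ has bias $\gamma Ph$, which can be as large as the error we want to remove. Adding a weighted average of temporal-difference errors, with weight operator $\hat W$, changes the bias to
$$\gamma Ph-\hat W(h-\gamma Ph).\tag{2}$$
This is the DR$Q$ correction, and (2) vanishes when $\hat W=W$. However, Assumption 1 gives no rate for estimating $W$.

### 4.2 Intuition behind surrogate weights

We need (2) to be small only for $h\in\mathcal G-\mathcal G$. For that purpose, $w$ can always be replaced by a simple function built from $\mathcal G$.

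Let $\mathcal N\subset\mathcal G$ be a finite $\zeta$-net of $\mathcal G$ in the supremum norm, and let $\mathcal F=\mathcal N-\mathcal N$. Define
$$\mathcal K_m=\Big\{\operatorname{clip}_{[0,C]}\Big(a_0+\sum_{l=1}^m a_lh_l\Big):a_l\in\mathbb R,\ h_l\in\mathcal F\Big\}.$$
Let $\mathcal W_m$ consist of all probability mixtures of elements of $\mathcal K_m$, multiplied by $H$. This class does not depend on $\mu$ or $P$.

**Lemma 1 (Surrogate density ratio).** *For every $x$, there is $\bar w_x\in\mathcal W_m$ with $\langle\bar w_x,1\rangle\le H$ such that*
$$|\gamma Ph(x)-\langle\bar w_x,h-\gamma Ph\rangle|\le H\sqrt{C/m}\,\|h\|\qquad\text{for all }h\in\mathcal F.$$

*Proof.* See Appendix A.1. ∎

We still cannot identify $\bar w_x$, because we may see only one transition from $x$. But least squares sees the bias only through its inner products with $\mathcal G-\mathcal G$, and these can be measured. We therefore give each observation its own weight function and choose all of them jointly to make those inner products small.

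## 5 Our balanced learner

Fix $\delta\in(0,1/10]$ and set
$$\varepsilon=\max\Big\{\zeta,\sqrt{\log(|\mathcal N|/\delta)/n}\Big\},\qquad m=\lceil(C\varepsilon)^{-2/3}\rceil,\qquad \|h\|_\varepsilon=\|h\|+\varepsilon.$$
Split the data into two equal folds. For a fold $I$, let $J$ denote the other fold.

**First stage (balancing).** Using only fold $I$, choose $\psi_i\in\mathcal W_m$ for $i\in I$, subject to $\langle\psi_i,1\rangle_I\le2H$. Choose them to minimize, to within $\varepsilon$, the imbalance
$$\max_{\phi,h\in\mathcal F}\frac{\big|\,|I|^{-1}\sum_{i\in I}\phi(X_i)\{\gamma h_i'-\langle\psi_i,h-\gamma h'\rangle_I\}\big|}{(\|\phi\|_I+\varepsilon)(\|h\|_I+\varepsilon)}.\tag{3}$$

**Second stage (regression).** Define the pseudo-outcomes
$$Y_i(f)=R_i+\gamma f_i'+\langle\psi_i,Z(f)\rangle_J,\qquad i\in I.$$
Start from any $f_0\in\mathcal N$ and iterate
$$f_{t+1}\in\arg\min_{g\in\mathcal N}\|Y(f_t)-g\|_n^2.$$
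Return $\hat f=f_{\lceil\log_2n\rceil}$.

### 5.1 Theoretical results

Put
$$\eta=CH\varepsilon^{1/3}+\frac1{\log(1/\varepsilon)},\qquad \rho=H\sqrt{\frac{C\log(1/\delta)}n}+H\zeta.$$

**Theorem 1 (Orthogonality without consistency).** *There is an absolute constant $c_0>0$ such that the following holds whenever $CH\varepsilon^{1/3}\le c_0$. With probability at least $1-\delta$, for all $f\in\mathcal G$ and $\phi\in\mathcal G-\mathcal G$,*
$$|\langle\phi,Y(f)-Y^\circ\rangle_n|\lesssim\eta\|\phi\|_\varepsilon\|f-Q\|_\varepsilon+\rho\|\phi\|_n+HC^{3/2}\zeta(\|f-Q\|+\zeta).\tag{4}$$
*The last term can be omitted when $\phi\in\mathcal F$.*

*Proof.* See Appendix A.2. ∎

The factor $\eta$ takes the place of $\|\hat w-w\|$ in the usual product bound. It tends to zero with $\varepsilon$, however irregular the dynamics are.

**Theorem 2 (The horizon is additive).** *Under the same condition, $\|\hat f-Q\|\lesssim\varepsilon+\rho$ with probability at least $1-\delta$. In particular, if $|\mathcal G|\le M$ and $n\ge c_0^{-6}(CH)^6\log(M/\delta)$, then*
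$$\|\hat f-Q\|^2\lesssim\frac{\log M+CH^2\log(1/\delta)}n.\tag{5}$$
*Conversely, for $M\ge2$, $\gamma\ge1/2$ and such $n$, there is a class of size at most $M$ with the following property. For every estimator, some MDP satisfying Assumptions 1–2 makes its squared error at least an absolute multiple of (5), with probability greater than $\delta$.*

*Proof.* See Appendix A.3. ∎

We next remove the remaining absolute constant. Suppose that $\mathcal G$ has $\zeta$-nets with
$$\log|\mathcal N|\le K\zeta^{-p}\quad\text{for all }\zeta\in(0,1),\tag{6}$$
for some $p>0$. The corresponding regression rate is $r_n=n^{-1/(2+p)}$.

Take $\delta=n^{-2}$ and compute $\hat f$ with $\zeta=r_n$. Then recompute the weights with $\zeta=r_n/\log\log n$ and form $Y=Y(\hat f)$. For any penalty, which may depend on $n$, define
$$\hat L(g)=\|Y-g\|_n^2+\mathrm{pen}(g),\qquad L^\circ(g)=\|Y^\circ-g\|_n^2+\mathrm{pen}(g).$$

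**Theorem 3 (Exact oracle efficiency).** *Fix $\mu$, $C$, $\gamma$ and a class satisfying (6). The following statements hold uniformly over penalties and over MDPs satisfying Assumptions 1–2.*

*(a) With probability at least $1-2n^{-2}$, for all $g_1,g_2\in\mathcal G$,*
$$|(\hat L-L^\circ)(g_1)-(\hat L-L^\circ)(g_2)|\le o(r_n)\,(\|g_1-g_2\|_n+r_n).$$

*(b) Suppose $\mathcal G$ and the penalty are convex. If $\hat Q$ and $\hat Q^\circ$ minimize $\hat L$ and $L^\circ$ over $\mathcal G$, then*
$$\mathbb E\|\hat Q-\hat Q^\circ\|^2=o(r_n^2).$$
*Hence, whenever the oracle's risk is at least of order $r_n^2$,*
$$\frac{\mathbb E\|\hat Q-Q\|^2}{\mathbb E\|\hat Q^\circ-Q\|^2}\longrightarrow1.$$

*Proof.* See Appendix A.4. ∎

Every $p$ is allowed, so there is no $n^{-1/4}$ requirement. Part (a) also covers nonconvex classes.

### 5.2 Dynamics without a density

Continuous static covariates and lagged variables make $P(\cdot\mid x)$ singular. To cover them, we replace Assumptions 1–2 with the following.

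**Assumption 3.** The state space is $[0,1]^d$, and $\mu$ has a density between two known positive constants. Each $Q(\cdot,a)$ lies in a fixed Hölder ball of order $\beta>0$, and $\mathbb E[R^2\mid X]$ is bounded.

For $1/b\in\mathbb N$, a *cell* is a grid cube of side $b$ paired with an action. Define
$$\nu(b)=\sup_x\max_{\text{cells }B}P(B\mid x).$$
Uniform non-atomicity means $\nu(b)\to0$. If $d_1$ coordinates of the next state have a bounded joint conditional density, then $\nu(b)\le Kb^{d_1}$, whatever the other coordinates do.

**Theorem 4 (Oracle labels without a density).** *Under Assumption 3, let $n$ be large and $nb^d\ge\log^4n$. There are an estimator $\tilde f$ and an event, determined by $X_{1:n}$ and of probability at least $1-n^{-2}$, on which $e=\tilde f-Q$ satisfies*
$$\sup_x\mathbb E[(Pe(x))^2\mid X_{1:n}]\le K\Big(b^{2\beta}+\frac{\nu(b)}{nb^d}\Big),$$
$$\sup_x\mathbb E[e(x)^2\mid X_{1:n}]\le K\Big(b^{2\beta}+\frac1{nb^d}\Big).$$
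*Outside this event, $\tilde f=0$. The constant $K$ does not depend on $P$.*

**Corollary 1.** *Suppose $\nu(b)\to0$. Form the labels $Y_i=R_i+\gamma\tilde f_i'$, with $\tilde f$ fitted on the other fold. Let $\hat Q(x)=\sum_is_i(x)Y_i$ be any smoother whose weights depend only on the covariates and satisfy $\sum_i|s_i(x)|\le K$. Let $\hat Q^\circ$ be the same smoother applied to $Y^\circ$. For a suitable sequence $b$, on events of probability tending to one,*
$$\mathbb E[(\hat Q(x)-\hat Q^\circ(x))^2\mid X_{1:n}]=o\Big(n^{-2\beta/(2\beta+d)}+\sum_is_i(x)^2\Big).$$

*Proof.* See Appendix A.5 for both statements. ∎

A single noisy coordinate is therefore enough. If $\nu(b)\le Kb^{d_1}$ and $2\beta>d_1$, optimizing the first bound gives $n^{-2\beta/(2\beta+d-d_1)}$. This is the rate of a regression on the noiseless coordinates alone.

### 5.3 Implementation

Program (3) is convex in the weights, but it ranges over a large dictionary and a net of $\mathcal G$. We do not claim that it can be solved efficiently. The estimator in Theorem 4 is explicit and uses $O(\log n)$ local polynomial regressions.

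## 6 The exact minimax constant

We now show that the regression benchmark cannot be improved either.

Let $\mu$ be uniform on $[0,1]^d\times\mathcal A$. Identify $\mathcal A$ with a cyclic group and let $(\chi_j)$ be the Fourier basis, so that $|\chi_j|=1$. Write $|j|$ for the Euclidean norm of the state frequency. Consider the ellipsoid
$$\Theta=\Big\{\sum_j\theta_j\chi_j:\sum_j|j|^{2\alpha}|\theta_j|^2\le L^2\Big\}.$$
Define $N$, the filter $\lambda$ and the risk $\mathsf R_n$ by
$$\frac{\sigma^2}n\sum_j|j|^\alpha(N^\alpha-|j|^\alpha)_+=L^2,\qquad\lambda_j=\big(1-(|j|/N)^\alpha\big)_+,\qquad\mathsf R_n(\sigma)=\frac{\sigma^2}n\sum_j\lambda_j.$$
This is Pinsker's (1980) sharp risk at noise variance $\sigma^2$. Riemann sums show that $N$ has order $n^{1/(2\alpha+d)}$ and that
$$\mathsf R_n(\sigma)\sim K_{\alpha,d,L,|\mathcal A|}\,(\sigma^2/n)^{2\alpha/(2\alpha+d)}.$$

Fix $0<d_1\le d$ and $K_0\ge1$. Take $\beta$ slightly below $\alpha$, in the sense that
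$$1<\alpha/\beta<\min\{d/(d-d_1),\,1+2\alpha/d\}.\tag{7}$$
Let $\mathcal M$ consist of the MDPs satisfying Assumption 3 for which $Q\in\Theta$, $\mathbb E[Z^2\mid X]\le\sigma^2$ and $\nu(b)\le K_0b^{d_1}$.

**Theorem 5 (Sharp minimax risk).** *For every $\gamma\in(0,1)$ and every $\pi_e$,*
$$\inf_{\hat Q}\sup_{\mathcal M}\mathbb E\|\hat Q-Q\|^2=(1+o(1))\,\mathsf R_n(\sigma).$$
*Suppose instead that there is one action and the state stays put with probability $\tau>0$, being redrawn uniformly otherwise. Under the same restrictions on $Q$ and $Z$, the minimax risk is at least*
$$(1-o(1))\,(1-\gamma\tau)^{-4\alpha/(2\alpha+d)}\,\mathsf R_n(\sigma).$$

*Proof.* See Appendix A.6. ∎

**Conclusion:** With sufficiently diffuse transitions, learning individualized long-run outcomes is, to first order, a regression problem. The horizon affects the leading risk only through the complexity of $Q$ and the one-step noise, both of which the oracle also faces. Our results assume independent transitions and a correct model for $Q$. The burn-in in Theorem 2 is not optimized, and the relative remainder in Theorem 3 may vanish slowly.

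## A Proofs

### A.1 Proof of Lemma 1

Let $\mathcal D$ be the set of $\mu$-probability densities bounded by $C$. For bounded $u$, define
$$\Psi(u)=\max_{\kappa\in\mathcal D}\{\langle u,\kappa\rangle-\tfrac12\|\kappa\|^2\}.$$
The maximizer is $\kappa(u)=\operatorname{clip}_{[0,C]}(u+a_0)$, where $a_0$ makes the integral one. Strong concavity gives
$$\Psi(u+v)\le\Psi(u)+\langle v,\kappa(u)\rangle+\tfrac12\|v\|^2.$$

Fix $x$ and put $G(u)=\Psi(u)-\langle u,k_x\rangle$. Then $G(0)\le0$ and $G\ge-\|k_x\|^2/2\ge-C/2$. Start at $u=0$. While some $h\in\mathcal F$ satisfies
$$|\langle k_x-\kappa(u),h\rangle|>\sqrt{C/m}\,\|h\|,$$
take the first such $h$ and add $\langle k_x-\kappa(u),h\rangle h/\|h\|^2$ to $u$. Each step lowers $G$ by more than $C/(2m)$, so there are fewer than $m$ steps. The final density $\kappa_x$ belongs to $\mathcal K_m$ and is measurable in $x$.

The Markov kernel $\bar P$ with rows $\kappa_x$ thus satisfies $\|(P-\bar P)h\|_\infty\le\sqrt{C/m}\|h\|$ on $\mathcal F$. The operator $\bar W=\sum_{t\ge1}\gamma^t\bar P^t$ has rows
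$$\bar w_x=\sum_{t\ge1}\gamma^t\int\bar P^{t-1}(dy\mid x)\,\kappa_y.$$
These have mass $\gamma H$, and they belong to $\mathcal W_m$ because $0\in\mathcal K_m$. From $\bar W(\mathrm{Id}-\gamma\bar P)=\gamma\bar P$, we obtain
$$\gamma P-\bar W(\mathrm{Id}-\gamma P)=\gamma(\mathrm{Id}+\bar W)(P-\bar P).$$
The lemma follows because $\mathrm{Id}+\bar W$ has norm $H$ on bounded functions. ∎

### A.2 Proof of Theorem 1

Let $D=n\varepsilon^2\ge\log(|\mathcal N|/\delta)\ge1$. We first establish five events. Each holds for both folds and all $\phi,h\in\mathcal F$, with probability at least $1-\delta/5$.

**Step 1: Norms and regression noise.** For $0\le U\le B$, Bernstein's inequality gives
$$|\langle U,1\rangle_I-\mathbb EU|\le\tfrac12\mathbb EU+cBz/n\tag{8}$$
with probability at least $1-2e^{-z}$, for an absolute $c$. Apply this to $h^2$, $|h|$ and $|h'|$, with $z\asymp D$. A union bound and (1) give
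$$\|h\|_I+\varepsilon\asymp\|h\|_\varepsilon,\qquad\langle|h|+|h'|,1\rangle_I\lesssim\sqrt C\|h\|+\varepsilon^2.\tag{E1}$$
Since $|Z|\le3$ and $\mathbb E[Z\mid X]=0$, Bernstein's inequality also gives
$$|\langle h,Z\rangle_I|\lesssim\varepsilon\|h\|_\varepsilon.\tag{E2}$$

**Step 2: Next-state noise.** Put $U=\phi(X)(h'-Ph(X))$ and $q=\|\phi\|_\varepsilon\|h\|_\varepsilon\ge\varepsilon^2$. Then $\mathbb EU=0$ and $|U|\le8$, and (1) gives $\mathbb EU^2\le Cq^2$. For $\lambda>0$, it follows that
$$\log\mathbb Ee^{\pm\lambda U}\le\lambda^2Cq^2e^{8\lambda}.$$
Chernoff's bound and a union bound yield
$$|\langle U,1\rangle_I|\lesssim\lambda Cq^2e^{8\lambda}+\varepsilon^2/\lambda.$$
Choose $\lambda=\varepsilon^2\log(1/\varepsilon)/(8q)$. Then $e^{8\lambda}\le1/\varepsilon$, so the right side is at most an absolute multiple of $q\{C\varepsilon\log(1/\varepsilon)+1/\log(1/\varepsilon)\}$. Hence
$$|\langle\phi,h'-Ph\rangle_I|\lesssim\eta\|\phi\|_\varepsilon\|h\|_\varepsilon.\tag{E3}$$

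**Step 3: Uniformity over the weights.** We use the following standard bound. For a VC-subgraph class of index $V$ with bounded envelope $F$, the supremum of the empirical deviations is, with probability at least $1-e^{-z}$, at most an absolute multiple of
$$\|F\|_{L^2}\sqrt{(V+z)/n}+\|F\|_\infty z/n.$$
This combines van der Vaart & Wellner (1996, Theorems 2.6.7 and 2.14.1) with Bousquet (2002).

Fix $h_1,\dots,h_m$, and let $u$ be either $h-\gamma h'$ or $1$. The corresponding $\kappa\in\mathcal K_m$ are monotone transforms of a vector space of dimension at most $m+1$. Thus the products $\kappa u$ form a VC-subgraph class of index $O(m)$ with envelope $C|u|$.

Take $z\asymp mD$ and a union bound over the tuples and over $u$. The deviation is at most an absolute multiple of
$$C(\|u\|_{L^2}\sqrt m\,\varepsilon+m\varepsilon^2)\lesssim(C\varepsilon)^{1/3}(\|u\|_{L^2}+\varepsilon).$$
By (1), $\|h-\gamma h'\|_{L^2}\le2\sqrt C\|h\|$. Passing to mixtures and taking $c_0$ small, we obtain for all $\psi\in\mathcal W_m$
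$$|\langle\psi,h-\gamma h'\rangle_I-\langle\psi,h-\gamma Ph\rangle|\lesssim\eta\|h\|_\varepsilon,\qquad|\langle\psi,1\rangle_I-\langle\psi,1\rangle|\le H.\tag{E4}$$
Since $0\le\psi_i\le CH$, the selected weights then satisfy
$$\langle\psi_i,1\rangle_J\le4H,\qquad\|\psi_i\|_J^2\le4CH^2.\tag{9}$$

**Step 4: Noise in the correction.** Let $\xi_i=\langle\psi_i,Z\rangle_J$. Condition on fold $I$ and on the covariates of fold $J$. These determine the weights and whether (9) holds.

If (9) holds, each $\xi_i$ is sub-Gaussian with variance proxy $s^2=72CH^2/n$. Hence $\mathbb Ee^{\xi_i^2/(4s^2)}\le\sqrt2$. By Jensen's inequality, the same bound holds with $\|\xi\|_I^2$ in place of $\xi_i^2$. Markov's inequality shows that, outside an event of probability $\delta/5$, (9) implies
$$\|\xi\|_I\lesssim H\sqrt{C\log(1/\delta)/n}.\tag{E5}$$
No union bound over $\mathcal F$ occurs in this step. This is why the horizon does not multiply the complexity of the class.

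**Step 5: Imbalance.** Work on all five events. The choice $\psi_i=\bar w_{X_i}$ is feasible by Lemma 1 and (E4). For this choice, the expression in braces in (3) equals
$$\gamma(h_i'-Ph(X_i))+\{\gamma Ph(X_i)-\langle\bar w_{X_i},h-\gamma Ph\rangle\}+O(\eta\|h\|_\varepsilon).$$
Lemma 1 bounds the middle term by $\eta\|h\|$. By (E1) and (E3), the objective at this choice is $O(\eta)$. The same is therefore true for the selected weights.

For those weights, define the linear map
$$(Eh)_i=\gamma h_i'-\langle\psi_i,h-\gamma h'\rangle_J.$$
Applying (E4) on both folds lets us replace the inner average over $I$ by the average over $J$. Thus
$$|\langle\phi,Eh\rangle_I|\lesssim\eta\|\phi\|_\varepsilon\|h\|_\varepsilon\qquad(\phi,h\in\mathcal F).\tag{10}$$

**Step 6: From the net to the class.** For $f\in\mathcal G$ and $h=f-Q$, we have the identity
$$Y(f)-Y^\circ=Eh+\xi.$$
Given $\phi\in\mathcal G-\mathcal G$, choose $\bar\phi,\bar h\in\mathcal F$ within $2\zeta$ of $\phi,h$ in supremum norm. Take $\bar\phi=\phi$ if $\phi\in\mathcal F$. Then
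$$\langle\phi,Eh\rangle_I=\langle\bar\phi,E\bar h\rangle_I+\langle\phi,E(h-\bar h)\rangle_I+\langle\phi-\bar\phi,E\bar h\rangle_I.$$

- The first term is controlled by (10), because $\zeta\le\varepsilon$.
- The second is at most $18H\zeta\|\phi\|_I$ in absolute value, by (9).
- By $\psi_i\le CH$ and (E1), the third is $O(\zeta CH(\sqrt C\|\bar h\|+\varepsilon^2))$. The part $\zeta CH\varepsilon^2$ is at most $\eta\varepsilon^2$.

Bound $\langle\phi,\xi\rangle_I$ by Cauchy–Schwarz and (E5). Averaging over the folds gives (4). ∎

### A.3 Proof of Theorem 2

**Upper bound.** Work on the events of Appendix A.2. Choose $\bar Q\in\mathcal N$ within $\zeta$ of $Q$, and put $h_t=f_t-\bar Q\in\mathcal F$. Least-squares optimality gives
$$\|h_{t+1}\|_n^2\le2\langle h_{t+1},\,(Y(f_t)-Y^\circ)+Z+(Q-\bar Q)\rangle_n.$$
Using (4) without its last term, together with (E1) and (E2), we obtain
$$\|h_{t+1}\|_\varepsilon\le c\,(\eta\|h_t\|_\varepsilon+\rho+\varepsilon)$$
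for an absolute $c$. If $c_0$ is small enough, then $c\eta\le1/2$. Iterating proves the first claim. Taking $\mathcal N=\mathcal G$ and $\zeta=0$ gives (5).

**Lower bound.** We give one construction for each term of (5) and use the one with the larger term. Both have a single action. Below, $c'$ is a sufficiently small absolute constant. The condition on $n$ ensures that $\theta\le1/2$ and $|Q|\le1$.

First, take $q=\lfloor\log_2M\rfloor$ pairs of states, with uniform $\mu$ and uniform transitions. Rewards are $\pm1$. Their means on pair $l$ are $\theta v_l$ and $-\theta v_l$, where $v\in\{\pm1\}^q$ and $\theta^2=c'q/n$. Then $Q$ equals the mean reward.

Changing one sign changes the law of the sample by $O(c')$ in Kullback–Leibler divergence. Round any estimator to the nearest sign vector. By Assouad's lemma, for some $v$ it gets at least $q/4$ signs wrong in expectation. Hence it gets at least $q/8$ wrong with probability at least $1/7>\delta$. Its squared error is then at least $\theta^2/8$.

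Second, take two states $0,1$ with $\mu(0)=1/C$, and let every transition go to $0$. The reward at $1$ is zero. The reward at $0$ is $\pm1$, with mean either $\theta$ or $-\theta$, where $\theta^2=c'C\log(1/\delta)/n$.

The two $Q$-functions are $\pm\theta H(1,\gamma)$, at distance at least $H\theta$. The divergence between the two samples is $O(n\theta^2/C)\le\frac14\log(1/\delta)$. By the Bretagnolle–Huber inequality, every test errs under one hypothesis with probability at least $\delta^{1/4}/4>\delta$. ∎

### A.4 Proof of Theorem 3

**(a)** Theorem 2 gives $\|\hat f-Q\|=O(r_n)$. Put $\omega=\log\log n$. For the recomputed weights,
$$\varepsilon=O(\omega^{p/2}r_n),\qquad\eta=O(1/\log n),\qquad\rho=o(r_n),\qquad\zeta=o(r_n).$$
By (E1) and $\zeta\le\varepsilon$, every $\phi\in\mathcal G-\mathcal G$ satisfies $\|\phi\|_\varepsilon\lesssim\|\phi\|_n+\varepsilon$. Since $\eta\omega^p\to0$, (4) gives
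$$|\langle\phi,Y-Y^\circ\rangle_n|\le o(r_n)(\|\phi\|_n+r_n).\tag{11}$$
The quantity in (a) is twice the left side of (11), with $\phi=g_1-g_2$.

**(b)** Put $\phi=\hat Q-\hat Q^\circ$. Adding the optimality inequalities of the two convex problems gives
$$\|\phi\|_n^2\le\langle\phi,Y-Y^\circ\rangle_n.$$
Therefore $\|\phi\|_n=o(r_n)$ by (11).

To pass to the population norm, fix $t\in(0,1)$ and take a $tr_n$-net of $\mathcal G$. By (6) and (8), with probability at least $1-n^{-2}$, all differences $\bar\phi$ of net elements satisfy
$$\|\bar\phi\|^2\le2\|\bar\phi\|_n^2+K_t\,r_n^2\|\bar\phi\|_{L^\infty(\mu)}^2.\tag{12}$$
Choose $\bar\phi$ within $2tr_n$ of $\phi$ in supremum norm. Since $|\bar\phi|\le2$, (12) first gives $\|\bar\phi\|=O(r_n)$.

The set $\mathcal G-\mathcal G$ is relatively compact in $L^\infty(\mu)$. Any sequence in it that tends to zero in $L^2(\mu)$ therefore tends to zero in $L^\infty(\mu)$. So the last term of (12) is uniformly $o(r_n^2)$, and
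$$\|\phi\|\le(5t+o(1))r_n.$$
The exceptional events have probability $O(n^{-2})$, and $|\phi|\le2$ always. Take expectations, let $n\to\infty$, and then let $t\to0$. The risk ratio follows from the triangle inequality. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

**A stable smoother.** Put $\bar\gamma=(1+\gamma)/2$ and $T=\lceil\log n/\log(1/\bar\gamma)\rceil$. Take disjoint batches of sizes $n_t=\lfloor n/(2t^2)\rfloor$ for $t\le T$.

Divide each cell into $q^d$ equal subcells, where the integer $q$ is chosen below. Define a linear smoother $\mathsf S_t$ on batch $t$ in two steps. First, fit a least-squares polynomial of degree $\lceil\beta\rceil-1$ in each cell. Then add, on each subcell, the average residual in that subcell.

Consider the event that, in every batch, all subcell counts are within a factor of two of their means, and all cell Gram matrices dominate half their means. Since $n_tb^d\ge\log^2n/K$, the scalar and matrix Chernoff inequalities give this event probability at least $1-n^{-2}$ for large $n$. Outside it, set $\tilde f=0$.

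On this event, the weights $p_i(x)$ of the polynomial fit satisfy, within a cell,
$$|p_i(x)|\le\frac{K_1}{n_tb^d},\qquad|p_i(x)-p_i(y)|\le\frac{K_1|x-y|}{n_tb^{d+1}},$$
where $K_1$ does not depend on $q$. Let $B(x)$ index the observations in the subcell of $x$. The weights of $\mathsf S_t$ are
$$\ell_i(x)=\frac{\mathbf 1\{i\in B(x)\}}{|B(x)|}+\frac1{|B(x)|}\sum_{l\in B(x)}(p_i(x)-p_i(X_l)).$$
It follows that $\sum_i|\ell_i(x)|\le1+K_2/q$, with $K_2$ independent of $q$. Fix $q$ large enough that
$$\sum_i|\ell_i(x)|\le\min\{2,\bar\gamma/\gamma\}.\tag{13}$$
Each $\ell_i$ is supported on one cell and bounded by $K/(n_tb^d)$. The smoother reproduces polynomials of the fitted degree, so $\|\mathsf S_tQ-Q\|_\infty\le Kb^\beta$.

**Iteration.** Set $g_{T+1}=0$. For $t=T,\dots,1$, put $g_t=\mathsf S_t(R+\gamma g_{t+1}')$, and let $\tilde f=g_1$.

Condition on all covariates. For a random function $u$, write $[u]=\sup_x(\mathbb Eu(x)^2)^{1/2}$. Minkowski's inequality and (13) give
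$$[Pu]\le[u],\qquad[\gamma\mathsf S_tu]\le\bar\gamma[u],\qquad[g_t]\le K+\bar\gamma[g_{t+1}].$$
In particular, $[g_t]$ is bounded uniformly in $t$.

Let $U_i$ be the label $R_i+\gamma g'_{t+1,i}$ minus its conditional mean given the batches already used. Within batch $t$, the $U_i$ are uncorrelated and have second moments at most $K$. The errors $e_t=g_t-Q$ satisfy
$$e_t=(\mathsf S_tQ-Q)+\mathsf S_tU+\gamma\mathsf S_tPe_{t+1}.$$

The weight bounds give $[\mathsf S_tU]^2\le K/(n_tb^d)$. Because $\ell_i$ is supported on one cell, we also have $|P\ell_i|\le K\nu(b)/(n_tb^d)$. Moreover, $\sum_i|P\ell_i|\le2$. Consequently,
$$[P\mathsf S_tU]^2\le K\sup_x\sum_i(P\ell_i(x))^2\le\frac{K\nu(b)}{n_tb^d}.$$
We obtain the recursion
$$[Pe_t]\le Kb^\beta+Kt\sqrt{\nu(b)/(nb^d)}+\bar\gamma[Pe_{t+1}].$$
The same recursion holds for $[e_t]$ with $\nu(b)$ replaced by $1$. Theorem 4 follows from $\sum_tt\bar\gamma^{t-1}<\infty$, $\bar\gamma^T\le1/n$ and $\nu(b)\ge b^d/|\mathcal A|$.

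**The corollary.** Take $b$ of order $n^{-1/(2\beta+d)}/\omega_n$, with $\omega_n\to\infty$ sufficiently slowly. For each fold, we then have $[Pe]^2=o(n^{-2\beta/(2\beta+d)})$ and $[e]=o(1)$. Write
$$Y_i-Y_i^\circ=\gamma Pe(X_i)+\gamma(e_i'-Pe(X_i)),$$
where $e$ comes from the other fold. By Minkowski's inequality, the first terms contribute at most $K[Pe]^2$ to the mean squared difference. The second terms are uncorrelated within a fold and contribute at most $K[e]^2\sum_is_i(x)^2$. ∎

### A.6 Proof of Theorem 5

**Upper bound.** Choose $u$ strictly between $\alpha/\beta$ and the minimum in (7), and take $b$ of order $n^{-u/(2\alpha+d)}$. Let $\tilde f_J$ be the estimator of Theorem 4 on fold $J$, with error $e_J$. Then
$$\mathbb E\|Pe_J\|^2=o(\mathsf R_n(\sigma)),\qquad\sup_x\mathbb Ee_J(x)^2=o(1).$$
Define
$$\hat\theta_j=\frac12\sum_I\{\langle\tilde f_J,\chi_j\rangle+\langle Z(\tilde f_J),\chi_j\rangle_I\},\qquad\hat Q=\sum_j\lambda_j\hat\theta_j\chi_j.$$
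If $\theta_j$ are the coefficients of $Q$, then
$$\hat\theta_j-\theta_j=\langle Z,\chi_j\rangle_n+\frac\gamma2\sum_J\langle Pe_J,\chi_j\rangle+U_j.$$
Here $U_j$ averages the centered empirical means of $(\gamma e_J'-e_J)\bar\chi_j$. Thus $\mathbb E|U_j|^2=o(1/n)$ uniformly in $j$.

After filtering, the last two terms have expected squared norm $o(\mathsf R_n(\sigma))$, by Bessel's inequality and $\lambda_j^2\le\lambda_j$. Without them, the risk is at most
$$\frac{L^2}{N^{2\alpha}}+\frac{\sigma^2}n\sum_j\lambda_j^2=\frac{\sigma^2}n\sum_j\{\lambda_j(1-\lambda_j)+\lambda_j^2\}=\mathsf R_n(\sigma).$$

**Lower bound.** Fix $t\in(0,1)$ and $\sigma_1<\sigma$. Let the next state be uniform and independent of everything else. Let $R=\bar r(X)+\mathsf N(0,\sigma_1^2)$. Then $Q-\bar r$ is a constant of size at most $H\|\bar r\|_\infty$.

In the real Fourier basis, give $\bar r$ independent centered Gaussian coefficients with variances
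$$V_j=(1-t)\frac{\sigma^2}n\frac{\lambda_j}{1-\lambda_j}\qquad(tN\le|j|<N),$$
and set all other coefficients to zero.

This prior concentrates on $\mathcal M$, for the following reasons.

- The ellipsoid's quadratic form has mean at most $(1-t)L^2$. It is a sum of independent chi-square variables with weights $O(N^{-d})$. So it exceeds $L^2$ with probability at most $e^{-N^d/K}$.
- The pointwise variance of $\bar r$ is $O(N^{-2\alpha})$. A Gaussian union bound on a grid, together with Bernstein's inequality for trigonometric polynomials, gives $\|\bar r\|_\infty\le N^{-\alpha}\log n$ with probability $1-O(n^{-4})$.
- On that event, Bernstein's inequality bounds the Hölder norm of $Q$ by $O(N^{\beta-\alpha}\log n)=o(1)$. Also, $\mathbb E[Z^2\mid X]\le\sigma_1^2+o(1)$.

We may restrict attention to uniformly bounded estimators. By Cauchy–Schwarz, the part of the prior outside $\mathcal M$ then contributes $O(n^{-2})$ to the Bayes risk.

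Let $\Phi$ be the design matrix of the selected basis functions and $V=\operatorname{diag}(V_j)$. Since $\mathbb E\Phi^\top\Phi=n\,\mathrm{Id}$, Jensen's inequality bounds the Bayes risk from below by
$$\mathbb E\operatorname{tr}\big(V^{-1}+\Phi^\top\Phi/\sigma_1^2\big)^{-1}\ge\sum_{tN\le|j|<N}\big(V_j^{-1}+n/\sigma_1^2\big)^{-1}.$$
The right side is at least
$$\min\{1-t,\sigma_1^2/\sigma^2\}\,\frac{\sigma^2}n\sum_{|j|\ge tN}\lambda_j.$$
Divide by $\mathsf R_n(\sigma)$ and let $n\to\infty$. Then let $t\to0$ and $\sigma_1\to\sigma$. The ratio tends to one.

**Atoms.** For the kernel that stays put with probability $\tau$, every mean-zero $Q$ has mean reward $\bar r=(1-\gamma\tau)Q$. The transitions do not depend on $Q$. With Gaussian reward noise, the experiment is therefore regression for $Q$ at noise level $\sigma_1/(1-\gamma\tau)$.

Place the preceding prior on $Q$, with $N$ and $V_j$ computed at noise level $\sigma/(1-\gamma\tau)$. The same argument gives the lower bound $(1-o(1))\mathsf R_n(\sigma/(1-\gamma\tau))$. The asymptotic formula for $\mathsf R_n$ completes the proof. ∎
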